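# Breaking the Replay Barrier to Regret-Optimal Reinforcement Learning in Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In an episodic linear Markov decision process with feature dimension $d$ and horizon $H$, the minimax regret over $K$ episodes is of order $d\sqrt{H^3K}$, up to logarithmic factors. The algorithms known to attain it store every observed transition, because each new value function must be evaluated on the old data. The known way to avoid this storage re-executes past policies. It loses a factor of at least $\sqrt d$ in the regret bound and needs i.i.d. initial states.

We give an algorithm with regret $\widetilde O(d\sqrt{H^3K}+d^5H^{9/2})$ that stores only $\widetilde O(d^3H^5)$ transitions over the whole run, even when the initial states are chosen adaptively. Its memory and its worst-case computation per episode are polylogarithmic in $K$. The method carries the early-settled reference of Li, Shi, Chen and Chi from states to individual samples. The regression target of each sample is frozen on arrival and added to a running sum. Upper and lower confidence bounds certify how far that target can ever move, and the sample is kept with probability proportional to this certificate, suitably scaled.

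## 1 Introduction

Reinforcement learning (RL) with function approximation usually relies on a replay buffer. The learner regresses on targets $r+V(s')$, where $V$ is its own value estimate. When $V$ changes, all earlier targets become outdated, and recomputing them requires the earlier next states $s'$. In a small state space these can be summarized by counts. In a large one they may all be distinct, so memory grows for as long as the agent keeps learning.

We study whether this growth is needed for statistical optimality in the linear Markov decision process (MDP) of Yang and Wang (2019) and Jin et al. (2020).

### 1.1 Optimal regret without the history? A memory barrier

Throughout, $d$ is the feature dimension, $H$ the horizon, and $K$ the number of episodes. Rewards lie in $[0,1]$.

**Regret lower bound.** For sufficiently large $K$, every algorithm has regret $\Omega(d\sqrt{H^3K})$ on some linear MDP, however much memory it uses (Zhou et al., 2021).

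**Methods that replay data.** LSVI-UCB (Jin et al., 2020) has regret $\widetilde O(d^{3/2}H^2\sqrt K)$. The optimal rate was later reached by LSVI-UCB++ (He et al., 2023) and by VO$Q$L (Agarwal et al., 2023). All three refit on the entire history and therefore hold $KH$ transitions.

**A method that replays policies.** Zanette and Wainwright (2022) obtained memory that is independent of $K$ up to logarithms. They store past policies and run them again to regenerate data. Their regret bound scales as $d^{3/2}$. Moreover, a rerun reproduces the old data distribution only when the law of the initial state stays fixed.

| Algorithm | Regret | Memory as a function of $K$ | Initial states |
|---|---|---|---|
| Jin et al. (2020) | $d^{3/2}H^2\sqrt K$ | linear | arbitrary |
| Zanette and Wainwright (2022) | $d^{3/2}\,\mathrm{poly}(H)\sqrt K$ | polylogarithmic | i.i.d. |
| He et al. (2023) | $d\sqrt{H^3K}+d^7H^8$ | linear | arbitrary |
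| **This work** | $d\sqrt{H^3K}+d^5H^{9/2}$ | polylogarithmic | arbitrary |
| Lower bound (Zhou et al., 2021) | $d\sqrt{H^3K}$ | any | fixed |

*Table 1: Guarantees for linear MDPs. Logarithmic factors are omitted from the regret.*

### 1.2 Overview of our contributions

Table 1 raises the following question.

> *Can a learner attain minimax regret in linear MDPs while forgetting almost all of its data?*

We show that it can.

**Theorem 1 (informal).** *The algorithm* LSVI-Settled *has regret $\widetilde O(d\sqrt{H^3K})$ once $K\ge\mathrm{poly}(d,H)$, and it stores $\widetilde O(d^3H^5)$ transitions in total.*

To our knowledge, no regret-optimal algorithm with memory sublinear in $K$ was previously known for this model. For arbitrary initial states, we know of no earlier $\mathrm{poly}(d,H)\sqrt K$ guarantee with polylogarithmic memory.

Our starting point is an idea that Li et al. (2021) developed for tabular Q-learning. They maintain a decreasing upper bound and an increasing lower bound on the optimal value. The reference value of a state is frozen once the two bounds are close, and the total drift of the references is then only logarithmic in $K$. The remaining difference from the reference is estimated on later visits to the same state-action pair.

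In a linear MDP there may be no later visits. We therefore freeze one reference *per sample*, immediately, and use the gap between the two bounds to decide whether to remember the sample. The counterpart of their drift bound (Lemma 3) becomes a bound on the size of the replay buffer.

### 1.3 Related works

**Tabular model-free RL.** Jin et al. (2018) proved $\sqrt K$ regret for Q-learning. Zhang et al. (2020) reached the optimal rate through a reference-advantage decomposition, and Li et al. (2021) reduced its burn-in cost through early settlement. Chen et al. (2026) survey this area.

**Linear MDPs.** We take the combination of monotone upper and lower estimates, variance weights and rare updates from He et al. (2023). Weights that grow with feature uncertainty appear in Zhou and Gu (2022). The determinant rule for updates is due to Abbasi-Yadkori et al. (2011), and was used in linear MDPs by Gao et al. (2021) and Wang et al. (2021). Our covering argument follows Jin et al. (2020). Gap-dependent guarantees are studied by Zhang et al. (2026).

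**Subsampling.** Kong et al. (2021) use online sensitivity sampling, in the spirit of Cohen et al. (2016), to build exploration bonuses and limit policy switches. Their regression still uses all the data. Prioritized replay (Schaul et al., 2016) ranks samples by their current temporal-difference error, whereas we rank them by a bound on all future changes of their target.

Three general devices also enter our construction:

- A full sum of proxies plus a sampled correction is the difference estimator of survey sampling (Cassel et al., 1976).
- Sampling in proportion to the remaining disagreement is used in active learning (Beygelzimer et al., 2009).
- Spending one independent copy of a sketch per update is the sketch switching of Ben-Eliezer et al. (2020).

## 2 Problem formulation

**Linear MDPs.** The state space $\mathcal S$ is a standard Borel space, and the action set $\mathcal A$ has finite size $A$. Step $h\in[H]$ has a transition kernel $P_h$ and a deterministic reward function $r_h:\mathcal S\times\mathcal A\to[0,1]$. Both are unknown. The learner knows a measurable feature map $\phi$ with values in the unit ball of $\mathbb R^d$, and

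$$r_h(s,a)=\phi(s,a)^\top\theta_h,\qquad P_h(\cdot\mid s,a)=\phi(s,a)^\top\mu_h(\cdot).$$

As usual, $\|\theta_h\|_2\le\sqrt d$ and $\|\int f\,d\mu_h\|_2\le\sqrt d\,\|f\|_\infty$. For $f:\mathcal S\to[0,H]$, put $w_h[f]=\theta_h+\int f\,d\mu_h$. Then

$$r_h+P_hf=\phi^\top w_h[f],\qquad \|w_h[f]\|_2\le 2H\sqrt d. \tag{1}$$

**Value functions.** Let $V_h^\pi$ be the value of policy $\pi$ from step $h$. The optimal values satisfy $Q_h^\star=r_h+P_hV_{h+1}^\star$, $V_h^\star=\max_aQ_h^\star(\cdot,a)$ and $V_{H+1}^\star=0$.

**Online learning and regret.** In episode $k$, the learner runs a policy $\pi^k$ from a state $s_1^k$ and observes the resulting states and rewards. The state $s_1^k$ may depend arbitrarily on past trajectories and on $\pi^1,\dots,\pi^k$. It does not otherwise depend on the learner's private coins. We measure

$$\mathsf{Regret}(K)=\sum_{k=1}^K\big(V_1^\star(s_1^k)-V_1^{\pi^k}(s_1^k)\big).$$

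**Memory.** We count stored real numbers, and let $b$ be the number needed to record one state. One can always take $b\le dA$ by recording the state's feature vectors.

**Notation.** We write $\|x\|_M=\sqrt{x^\top Mx}$ and $x_+=\max\{x,0\}$. The projection of $x$ onto $[0,H]$ is $[x]_0^H$.

## 3 Algorithm and theoretical guarantees

### 3.1 Review: weighted least-squares value iteration

Given step-$h$ samples $(\phi_i,r_i,s_i')$ with weights $\sigma_i^{-2}$, existing optimal algorithms estimate $w_h[f]$ by

$$\Lambda^{-1}\sum_i\frac{\phi_i}{\sigma_i^2}\big(r_i+f(s_i')\big),\qquad \Lambda=H^{-2}I+\sum_i\frac{\phi_i\phi_i^\top}{\sigma_i^2}. \tag{2}$$

The matrix $\Lambda$ can be accumulated online. The vector cannot, because $f$ is chosen after the samples arrive.

### 3.2 The proposed algorithm: LSVI-Settled

**Motivation: settling each target on arrival.** Let $c_i$ be the value estimate at $s_i'$ when sample $i$ arrives. The sum in (2) equals

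$$\sum_i\frac{\phi_i}{\sigma_i^2}(r_i+c_i)+\sum_i\frac{\phi_i}{\sigma_i^2}\big(f(s_i')-c_i\big). \tag{3}$$

The first sum, the reference part, takes $d$ numbers to store.

For the second sum, the advantage part, suppose that we maintain nested bounds $\underline V\le V^\star\le\overline V$. Every future estimate at $s_i'$ lies in the current interval $[\underline V(s_i'),\overline V(s_i')]$. We therefore know *now* how large the $i$-th advantage term can ever become. This lets us importance-sample the advantage part before $f$ is known.

**Parameters.** For a failure probability $\delta\in(0,1)$, set

$$\iota=\log\frac{40dHK}{\delta},\qquad \beta=20\sqrt{d\iota},\qquad D=4d\iota,\qquad J=\lceil2dH\iota\rceil,$$

$$\kappa=10Jd^2\iota,\qquad Z=50\beta H^{3/2}D,\qquad \rho=Z/d,\qquad \gamma=H\kappa\rho.$$

Thus $Z\asymp(dH\iota)^{3/2}$ and $\gamma\asymp(dH\iota)^{7/2}$.

The algorithm maintains functions $\overline Q_h$ and $\underline Q_h$. Their maxima over actions are $\overline V_h$ and $\underline V_h$, with $\overline V_{H+1}=\underline V_{H+1}=0$. It regresses on three functions,

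$$f_h^1=\overline V_{h+1},\qquad f_h^2=\underline V_{h+1},\qquad f_h^3=(\overline V_{h+1})^2/(2H).$$

The third serves only to estimate variances.

---

**Algorithm 1: LSVI-Settled**

**Initialize** $n=0$. For each $h$, set $\Lambda_h=H^{-2}I$, $m_h^1=m_h^2=m_h^3=0$, $\overline Q_h\equiv H$ and $\underline Q_h\equiv0$. Create empty buffers $\mathcal B_{h,1},\dots,\mathcal B_{h,J}$.

**For** $k=1,\dots,K$:

**1. Refresh.** If $k=1$, or if $\det\Lambda_h>2\det\Sigma_h$ for some $h$, increase $n$ by one and do the following for $h=H,\dots,1$. Set $\Sigma_h=\Lambda_h$, and for $j=1,2,3$ compute

$$w_h^j=\Sigma_h^{-1}\Big(m_h^j+\sum_{(q,s',c)\in\mathcal B_{h,n}}q\,\big(f_h^j(s')-c^j\big)\Big).$$

Then delete $\mathcal B_{h,n}$ and update

$$\overline Q_h\leftarrow\min\Big\{\overline Q_h,\ \big[\phi^\top w_h^1+\beta\|\phi\|_{\Sigma_h^{-1}}\big]_0^H\Big\},\qquad \underline Q_h\leftarrow\max\Big\{\underline Q_h,\ \big[\phi^\top w_h^2-\beta\|\phi\|_{\Sigma_h^{-1}}\big]_0^H\Big\}.$$

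**2. Run the episode.** For $h=1,\dots,H$:

**(a) Act.** Play $a_h\in\arg\max_a\overline Q_h(s_h,a)$, breaking ties by a fixed rule. Observe the reward $r$ and the next state $s'$. Write $\phi=\phi(s_h,a_h)$.

**(b) Weight.** Set $z=\|\phi\|_{\Sigma_h^{-1}}$ and

$$v=\min\Big\{H^2,\ 2H\big(\phi^\top w_h^3+\beta z-r\big)-\big(\underline Q_h(s_h,a_h)-r\big)_+^2\Big\},\qquad \sigma^2=\max\{H,\ v,\ \gamma z\}.$$

**(c) Settle.** For each $j$, set $c^j=f_h^j(s')$ and add $\phi\,(r+c^j)/\sigma^2$ to $m_h^j$. Add $\phi\phi^\top/\sigma^2$ to $\Lambda_h$.

**(d) Keep or forget.** Set

$$g=\frac z{\sigma^2}\big(\overline V_{h+1}(s')-\underline V_{h+1}(s')\big)_+,\qquad p=\min\{1,\rho g\}.$$

Independently for each $n'\in\{n+1,\dots,J\}$, insert the record $\big(\phi/(p\sigma^2),\,s',\,(c^1,c^2,c^3)\big)$ into $\mathcal B_{h,n'}$ with probability $p$.

---

The functions $\overline Q_h$ and $\underline Q_h$ are represented by the triples $(w_h^1,w_h^2,\Sigma_h^{-1})$ from all refreshes so far. We call $g$ the *influence* of a sample. It bounds the norm of the sample's advantage term in every later regression.

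### 3.3 Main results

**Theorem 2.** *There is a universal constant $C$ such that, for every linear MDP, every $K\ge1$ and every $\delta\in(0,1)$, the following hold for Algorithm 1 with probability at least $1-\delta$.*

1. $\mathsf{Regret}(K)\le C\big(d\sqrt{H^3K}\,\iota+d^5H^{9/2}\iota^5\big)$.
2. *At most $Cd^3H^5\iota^4$ records are ever inserted, and the memory is at most $C(d+b)\,d^3H^5\iota^4$.*
3. *Every episode, including its refresh, takes at most $CAd^6H^6\iota^5$ arithmetic operations and feature evaluations.*

Several consequences follow.

- *Optimal regret.* The first term dominates once $K\ge d^8H^6\iota^8$. It matches the lower bound up to one logarithmic factor.
- *Memory.* The $KH$ transitions held by earlier optimal methods are replaced by $O(d^3H^5\iota^4)$ records. The memory bound can be made to hold surely by refusing insertions beyond it, since this changes nothing on the event of the theorem.
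- *Computation.* No episode requires a pass over the history. The policy changes at most $J$ times.

## 4 Analysis

### 4.1 Preliminaries: weights and refreshes

A superscript $k$ marks the value of a quantity in episode $k$, after any refresh. The matrix $\Lambda_h^k$ contains the samples of episodes $1,\dots,k-1$. Put $u_h^k=z_h^k/\sigma_h^k$.

**Lemma 1.** *On every run there are at most $J$ refreshes. For all $k$ and $h$,*

$$u_h^k\le1,\qquad \sum_{i=1}^K(u_h^i)^2\le D,\qquad g_h^k\le\frac H\gamma\le1, \tag{4}$$

$$z_h^k\le Hu_h^k+\gamma(u_h^k)^2,\qquad \frac{z_h^k}{(\sigma_h^k)^2}\le\min\Big\{\frac{u_h^k}{\sqrt H},\ \frac1\gamma\Big\}. \tag{5}$$

The proof is in Appendix B.

### 4.2 Additional notation

*Fit $(n,h)$* is the computation at step $h$ of the $n$-th refresh. Fits are ordered as they are executed. A fit is **accurate** if

$$\big\|w_h^j-w_h[f_h^j]\big\|_{\Sigma_h}\le\beta\qquad\text{for }j=1,2,3.$$

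An episode is **clean** if all fits executed before it are accurate.

Let $\mathcal F_k$ contain everything up to the start of episode $k$, including its refresh, its initial state and all coins tossed so far. Whether episode $k$ is clean is determined by $\mathcal F_k$. We write $\mathbb E_k$ for expectation given $\mathcal F_k$, and $\mathbb E_{k,h}$ when the trajectory up to $(s_h^k,a_h^k)$ is also given. Given $\mathcal F_k$, the quantities $z_h^k$, $v_h^k$ and $\sigma_h^k$ are functions of $(s_h^k,a_h^k)$.

Finally, let $\Delta_h^k=\overline V_h^k-\underline V_h^k$, and let $\mathsf{Var}_h^k$ be the variance of $V_{h+1}^\star$ under $P_h(\cdot\mid s_h^k,a_h^k)$.

### 4.3 Key properties of the estimates and references

The proofs of the next three lemmas are in Appendix C.

**Upper and lower estimates.**

**Lemma 2.** *If fit $(n,h)$ and all earlier fits are accurate, then $\underline Q_h\le Q_h^\star\le\overline Q_h$ after that fit. In every clean episode $k$, for all $h$,*

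$$0\le\Delta_h^k(s_h^k)\le4\beta\,\mathbb E_{k,h}\sum_{t\ge h}z_t^k, \tag{6}$$

$$V_1^\star(s_1^k)-V_1^{\pi^k}(s_1^k)\le2\beta\,\mathbb E_k\sum_{t=1}^Hz_t^k, \tag{7}$$

$$\mathsf{Var}_h^k\le v_h^k\le\mathsf{Var}_h^k+8\beta H\,\mathbb E_{k,h}\sum_{t\ge h}z_t^k. \tag{8}$$

**Total influence.** The influence of a sample is the product of a feature uncertainty and a confidence width. Either factor alone can sum to order $\sqrt K$. The next lemma shows that their product has a polylogarithmic sum.

**Lemma 3.** *With probability at least $1-2He^{-\iota}$, for all $h$,*

$$\sum_{k=1}^K\mathbb E_k(u_h^k)^2\le3D,\qquad \sum_{k\ \mathrm{clean}}\mathbb E_k\,g_h^k\le Z,\qquad \sum_{k\ \mathrm{clean}}g_h^k\le Z. \tag{9}$$

**Accuracy of the compressed regressions.** The bound (9) controls both the noise from subsampling and the dependence of $f_h^j$ on the data. As a result, a confidence radius of order $\sqrt{d\iota}$ suffices.

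**Lemma 4.** *With probability at least $1-\delta/2$, the bounds (9) hold and every fit is accurate.*

### 4.4 Main steps of the proof

We work on the event of Lemma 4, so every episode is clean.

**Step 1: reducing regret to uncertainty.** Let $Y=\sum_k\mathbb E_k\sum_hz_h^k$. By (7), $\mathsf{Regret}(K)\le2\beta Y$.

**Step 2: bounding the total variance.** Write $y_h=P_hV_{h+1}^\star(s_h^k,a_h^k)$, so that $0\le y_h\le V_h^\star(s_h^k)\le H$. Since $V_{H+1}^\star=0$,

$$\begin{aligned}
\mathbb E_k\sum_h\mathsf{Var}_h^k&=\mathbb E_k\sum_h\big(V_{h+1}^\star(s_{h+1}^k)^2-y_h^2\big)\le\mathbb E_k\sum_h\big(V_h^\star(s_h^k)^2-y_h^2\big)\\
&\le2H\,\mathbb E_k\sum_h\big(V_h^\star(s_h^k)-y_h\big)=2HV_1^\star(s_1^k)\le2H^2.
\end{aligned}$$

Together with (8), this gives

$$\sum_k\mathbb E_k\sum_h(H+v_h^k)\le3H^2K+8\beta H^2Y. \tag{10}$$

**Step 3: solving for $Y$.** By (8), $v_h^k\ge0$. Either $(\sigma_h^k)^2\le H+v_h^k$, or $(\sigma_h^k)^2=\gamma z_h^k$. Hence

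$$z_h^k\le u_h^k\sqrt{H+v_h^k}+\gamma(u_h^k)^2.$$

The Cauchy–Schwarz inequality, (9) and (10) yield

$$Y\le\sqrt{3HD\,(3H^2K+8\beta H^2Y)}+3\gamma HD\le3\sqrt{H^3DK}+\frac Y2+12\beta H^3D+3\gamma HD.$$

Therefore

$$\mathsf{Regret}(K)\le12\beta\sqrt{H^3DK}+48\beta^2H^3D+12\beta\gamma HD.$$

Substituting the parameters proves part 1.

**Step 4: counting memory and time.** Fix $h$. Let $X_k$ be the number of records inserted at step $h$ of episode $k$ if that episode is clean, and $0$ otherwise. Then $X_k\le J$, and $\mathbb E_kX_k\le J\rho\,\mathbb E_kg_h^k$ in clean episodes.

Apply Fact 1 of Appendix A for each $h$, together with (9). Outside a further event of probability $He^{-\iota}\le\delta/2$, the total number of records is at most

$$H(2J\rho Z+J\iota)=O(d^3H^5\iota^4).$$

A record occupies $d+b+3$ numbers, and everything else occupies $O(JHd^2)$. This proves part 2.

Evaluating $\overline V_h$ and $\underline V_h$ at one state costs $O(AJd^2)$. An episode and its refresh require at most one such evaluation per record and $O(H)$ further evaluations. Inverses and determinants cost $O(Hd^3)$. This proves part 3. ∎

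## 5 Discussion

Minimax regret in linear MDPs requires only polylogarithmically many stored transitions. The full sample enters through running sums of frozen targets. Individual samples are needed only to correct those targets, and two-sided confidence bounds show that few are needed.

Three questions remain open.

- Our memory is a larger polynomial in $d$ and $H$ than that of Zanette and Wainwright (2022). We do not claim that it, or our lower-order regret term, is optimal.
- We count real numbers. A bound in bits would need a rounding analysis.
- Linearity is what reduces the reference part of (3) to one vector. It is unclear what should replace this vector for nonlinear function classes.

## Appendix A. Concentration inequalities

**Fact 1.** *Let $X_k\in[0,R]$ be $\mathcal F_{k+1}$-measurable. Each of the following fails with probability at most $e^{-\iota}$:*

$$\sum_k\mathbb E_kX_k\le2\sum_kX_k+2R\iota,\qquad \sum_kX_k\le2\sum_k\mathbb E_kX_k+R\iota.$$

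*Proof.* By convexity, $\mathbb E_ke^{-X_k/R}\le e^{-\mathbb E_kX_k/(2R)}$ and $\mathbb E_ke^{X_k/R}\le e^{2\mathbb E_kX_k/R}$. Apply Markov's inequality to the two resulting supermartingales. ∎

**Fact 2** (Freedman, 1975). *Let $X_i$ be martingale differences with $|X_i|\le R$, and let $W_n$ be the sum of the first $n$ conditional variances. For fixed $W,L>0$,*

$$\mathbb P\Big(\exists n:\ \sum_{i\le n}X_i\ge\sqrt{2WL}+\tfrac23RL\ \text{ and }\ W_n\le W\Big)\le e^{-L}.$$

**Fact 3** (Pinelis, 1994). *Let $X_i$ be independent mean-zero vectors in a Euclidean space, with $\|X_i\|\le R$ and $\sum_i\mathbb E\|X_i\|^2\le W$. Then*

$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|>\sqrt{2WL}+\tfrac23RL\Big)\le2e^{-L}.$$

## Appendix B. Proof of Lemma 1

Since $\sigma^2\ge H$, we always have $\log\det(H^2\Lambda_h)\le d\log(1+HK)\le d\iota$. The product $\prod_h\det\Lambda_h$ more than doubles between consecutive refreshes. Their number is therefore at most $1+dH\iota/\log2\le J$.

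We drop the indices $k$ and $h$. Since $\Sigma\succeq H^{-2}I$, we have $z\le H$. Since $\sigma^2\ge\gamma z$, we get $u^2\le z/\gamma\le1$ and $g\le H/\gamma$.

During any episode, $\Sigma\preceq\Lambda$ and $\det\Lambda\le2\det\Sigma$. The eigenvalues of $\Sigma^{-1/2}\Lambda\Sigma^{-1/2}$ are thus at least $1$ and have product at most $2$, so $\Lambda\preceq2\Sigma$. Let $x=\|\phi\|_{\Lambda^{-1}}^2/\sigma^2$, which is at most $u^2\le1$. Then $u^2\le2x\le4\log(1+x)$. The quantity $\log(1+x)$ is the increase of $\log\det\Lambda$ in that episode, so summing over episodes proves (4).

For (5), either $\sigma\le H$, in which case $z\le Hu$, or $\sigma^2=\gamma z$, in which case $z=\gamma u^2$. The last bound follows from $\sigma^2\ge H$ and $\sigma^2\ge\gamma z$. ∎

## Appendix C. Proofs of the lemmas in Section 4.3

### C.1 Proof of Lemma 2

Write $z(s,a)=\|\phi(s,a)\|_{\Sigma_h^{-1}}$. By (1) and Cauchy–Schwarz, an accurate fit satisfies

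$$\big|\phi^\top w_h^j-r_h-P_hf_h^j\big|\le\beta z\quad\text{everywhere.} \tag{11}$$

We use induction over fits. Suppose that $\underline V_{h+1}\le V_{h+1}^\star\le\overline V_{h+1}$. Then (11) gives

$$\phi^\top w_h^2-\beta z\le Q_h^\star\le\phi^\top w_h^1+\beta z.$$

Since $Q_h^\star\in[0,H]$, these inequalities survive clipping and combination with the previous estimates. This proves the first claim.

Clipping can only lower the upper candidate and raise the lower one. So (11) also gives

$$\overline Q_h\le r_h+P_h\overline V_{h+1}+2\beta z,\qquad \underline Q_h\ge r_h+P_h\underline V_{h+1}-2\beta z. \tag{12}$$

Now consider a clean episode, and evaluate all functions at $(s_h,a_h)$. We have $\overline V_h=\overline Q_h$ and $\underline V_h\ge\underline Q_h$ there. By (12),

$$\Delta_h\le P_h\Delta_{h+1}+4\beta z,\qquad \overline V_h-V_h^{\pi^k}\le P_h\big(\overline V_{h+1}-V_{h+1}^{\pi^k}\big)+2\beta z.$$

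Unrolling these recursions, and using $V_1^\star\le\overline V_1$, proves (6) and (7).

For (8), inequality (11) with $j=3$ shows that

$$P_h(\overline V_{h+1})^2\le2H\big(\phi^\top w_h^3+\beta z-r_h\big)\le P_h(\overline V_{h+1})^2+4\beta Hz.$$

Also $(\underline Q_h-r_h)_+\le P_hV_{h+1}^\star$ and $\mathsf{Var}_h^k\le H^2$. These facts give $v_h^k\ge\mathsf{Var}_h^k$.

In the other direction, use $x^2-y^2\le2H(x-y)$ for $0\le y\le x\le H$, and then (12):

$$\begin{aligned}
v_h^k-\mathsf{Var}_h^k&\le2HP_h\big(\overline V_{h+1}-V_{h+1}^\star\big)+4\beta Hz+2H\big(Q_h^\star-\underline Q_h\big)\\
&\le2HP_h\Delta_{h+1}+8\beta Hz.
\end{aligned}$$

Applying (6) at step $h+1$ completes the proof. ∎

### C.2 Proof of Lemma 3

By Fact 1 and (4), with probability at least $1-He^{-\iota}$ we have $\sum_k\mathbb E_k(u_h^k)^2\le2D+2\iota\le3D$ for all $h$.

In a clean episode, (6) and the tower property give the first inequality below, and (5) gives the second:

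$$\mathbb E_kg_h^k\le4\beta\,\mathbb E_k\Big[\frac{z_h^k}{(\sigma_h^k)^2}\sum_{t>h}z_t^k\Big]\le4\beta\sum_{t>h}\mathbb E_k\Big[\sqrt H\,u_h^ku_t^k+(u_t^k)^2\Big].$$

Use $2u_h^ku_t^k\le(u_h^k)^2+(u_t^k)^2$ and sum over clean episodes. This gives

$$\sum_{k\ \mathrm{clean}}\mathbb E_kg_h^k\le4\beta H(\sqrt H+1)\cdot3D\le24\beta H^{3/2}D.$$

Finally, apply Fact 1 to $g_h^k\,\mathbf 1\{k\text{ clean}\}\in[0,1]$. Outside a further event of probability $He^{-\iota}$, for all $h$,

$$\sum_{k\ \mathrm{clean}}g_h^k\le48\beta H^{3/2}D+\iota\le Z.\qquad∎$$

### C.3 Proof of Lemma 4

We define a collection of exceptional events. We then show that, outside them and given (9), a fit is accurate whenever all earlier fits are accurate.

Consider fit $(n,h)$, executed just before episode $k$, and suppose that all earlier fits are accurate. All episodes $i<k$ are then clean. We omit the index $h$ and write $\phi_i,\sigma_i,z_i,g_i,p_i,s_i'$ for the step-$h$ quantities of episode $i$. Let $\Sigma=\Lambda_h^k$ and $V^\star=V_{h+1}^\star$.

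Fix $j$, and let $c_i$ be the reference $c^j$ of episode $i$. We have $f:=f_h^j=\psi(V)$, where $V$ is the newly refreshed $\overline V_{h+1}$ or $\underline V_{h+1}$, and $\psi(x)$ is $x$ or $x^2/(2H)$. Both choices of $\psi$ are $1$-Lipschitz on $[0,H]$. Lemma 2 and the monotonicity of the estimates give

$$V(s),\ V^\star(s)\in\big[\underline V_{h+1}^i(s),\ \overline V_{h+1}^i(s)\big]\qquad\text{for all }s\text{ and all }i<k. \tag{13}$$

**Step 1: decomposing the error.** Let $y_i=\phi_i(f(s_i')-c_i)/\sigma_i^2$. By (13) and $\Sigma\succeq\Sigma_h^i$,

$$\|y_i\|_{\Sigma^{-1}}\le g_i. \tag{14}$$

In particular, $y_i=0$ whenever $p_i=0$. Let $B_i$ indicate that sample $i$ was inserted into $\mathcal B_{h,n}$, and define

$$\xi=\sum_{i<k:\ p_i>0}\Big(\frac{B_i}{p_i}-1\Big)y_i,\qquad N(f)=\sum_{i<k}\frac{\phi_i}{\sigma_i^2}\Big(f(s_i')-P_hf(s_h^i,a_h^i)\Big).$$

By (1) and (3),

$$\Sigma\big(w_h^j-w_h[f]\big)=-H^{-2}w_h[f]+\xi+N(f).$$

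Since $\Sigma\succeq H^{-2}I$, it follows that

$$\big\|w_h^j-w_h[f]\big\|_\Sigma\le2\sqrt d+\|\xi\|_{\Sigma^{-1}}+\|N(f)\|_{\Sigma^{-1}}. \tag{15}$$

**Step 2: controlling the subsampling error.** Generate the insertions into $\mathcal B_{h,n}$ as $B_i=\mathbf 1\{U_i<p_i\}$, with independent uniform variables $U_i$. Generate all other randomness from seeds independent of the $U_i$.

This buffer is not read before fit $(n,h)$. Conditioning on the other seeds therefore fixes $k$, $\Sigma$, $f$, every $y_i$, $g_i$ and $p_i$ with $i<k$, and the accuracy of all earlier fits. The $B_i$ remain independent Bernoulli variables with means $p_i$.

Terms of $\xi$ with $p_i=1$ vanish. For the other terms $p_i=\rho g_i$. By (14), each has $\Sigma^{-1}$-norm at most $1/\rho$ and second moment at most $g_i/\rho$. When $\sum_{i<k}g_i\le Z$, the second moments sum to at most $Z/\rho=d$. Since $\rho\ge\iota$, Fact 3 gives

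$$\|\xi\|_{\Sigma^{-1}}\le\sqrt{2d\iota}+1, \tag{16}$$

except with probability $2e^{-\iota}$. There are at most $K$ refreshes, so these exceptional events have total probability at most $6HKe^{-\iota}$.

**Step 3: constructing nets.** Put $\epsilon=1/(4K)$. Let $\mathcal X$ be a fixed $\epsilon$-net of the Euclidean ball of radius $H$, with $|\mathcal X|\le(1+8HK)^d\le e^{d\iota}$.

The unit ball of $\|\cdot\|_\Sigma$ lies inside this ball. Moreover $\Sigma\preceq2KI$, so a Euclidean error of $\epsilon$ has $\Sigma$-norm at most $1/2$. Approximate the maximizer in $\|N(f)\|_{\Sigma^{-1}}=\max_{\|x\|_\Sigma\le1}x^\top N(f)$ by a point of the net. We obtain $x\in\mathcal X$ with

$$\|x\|_\Sigma\le2,\qquad \|N(f)\|_{\Sigma^{-1}}\le2\,x^\top N(f). \tag{17}$$

Next, let $\mathcal V$ consist of all functions of the two forms

$$\max_a\min_{l\le J}\big[\phi^\top w_l+\|\phi\|_{M_l}\big]_0^H\qquad\text{and}\qquad\max_a\max_{l\le J}\big[\phi^\top w_l-\|\phi\|_{M_l}\big]_0^H,$$

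where $\|w_l\|_2\le2\beta H$, $M_l\succeq0$ and $\|M_l\|_F\le\beta^2H^2\sqrt d$. An accurate fit has weights of norm at most $2H\sqrt d+\beta H\le2\beta H$. Hence $V\in\mathcal V$, with parameters repeated if fewer than $J$ refreshes have occurred.

Changing each $w_l$ by at most $\epsilon/2$, and each $M_l$ by at most $\epsilon^2/4$ in Frobenius norm, changes the function by at most $\epsilon$ everywhere. So $\mathcal V$ has a fixed sup-norm $\epsilon$-net $\mathcal V_\epsilon$ with

$$\log|\mathcal V_\epsilon|\le\log2+Jd\log(1+32\beta HK)+Jd^2\log\big(1+128\beta^2H^2K^2\sqrt d\big)\le1+7Jd^2\iota.$$

In particular, $|\mathcal X|\,|\mathcal V_\epsilon|\le e^{\kappa-\iota}$.

For each fixed $x\in\mathcal X$ and every $i\le K$, define

$$\alpha_i=\frac{x^\top\phi_i}{\sigma_i^2}\,\mathbf 1\big\{i\text{ is clean and }\|x\|_{\Lambda_h^{i+1}}\le2\big\}.$$

This coefficient is determined before $s_i'$ is drawn. On every run,

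$$|\alpha_i|\le\frac{2z_i}{\sigma_i^2}\le\frac2\gamma,\qquad \sum_i\alpha_i^2\sigma_i^2\le4. \tag{18}$$

For the last bound, let $i$ be the last index whose indicator is $1$. The sum is then at most $\|x\|_{\Lambda_h^{i+1}}^2$. For the point $x$ in (17), the indicator equals $1$ for all $i<k$.

**Step 4: controlling the noise of the optimal value.** Fix $h$, $\psi$ and $x\in\mathcal X$, and let

$$X_i=\alpha_i\Big(\psi(V^\star)(s_i')-P_h\psi(V^\star)(s_h^i,a_h^i)\Big).$$

Then $\mathbb E_{i,h}X_i=0$ and $|X_i|\le2H/\gamma$. A $1$-Lipschitz map does not increase variance, so (8) gives $\mathbb E_{i,h}X_i^2\le\alpha_i^2\sigma_i^2$.

Apply Fact 2 with $W=4$ and $L=2d\iota$, and take a union bound over $h$, $\psi$ and $x$. Outside an event of probability $2He^{-\iota}$, all partial sums of $X_i$ are at most $4\sqrt{d\iota}+8Hd\iota/(3\gamma)$. For the point $x$ in (17), this gives

$$x^\top N\big(\psi(V^\star)\big)\le4\sqrt{d\iota}+1. \tag{19}$$

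**Step 5: controlling the data-dependent remainder.** Fix $h$, $\psi$, $x\in\mathcal X$ and $V'\in\mathcal V_\epsilon$. For a clean episode $i$, let $V_i'$ be the pointwise projection of $V'$ onto $[\underline V_{h+1}^i,\overline V_{h+1}^i]$. Put $G_i=\psi(V_i')-\psi(V^\star)$. This function is determined by $\mathcal F_i$, and $|G_i|\le\Delta_{h+1}^i\le H$. For other episodes put $G_i=0$. Let

$$X_i'=\alpha_i\big(G_i(s_i')-P_hG_i(s_h^i,a_h^i)\big).$$

Then $\mathbb E_iX_i'=0$ and $|X_i'|\le4H/\gamma$. In a clean episode, (18) and (4) give

$$\mathbb E_i(X_i')^2\le4\,\mathbb E_ig_i^2\le\frac{4H}\gamma\,\mathbb E_ig_i.$$

Given (9), these conditional variances sum to at most $4HZ/\gamma=4d/\kappa$.

Apply Fact 2 with $W=4d/\kappa$ and $L=\kappa$, and take a union bound over $h$, $\psi$, $x$ and $V'$. Outside an event of probability $2He^{-\iota}$, and given (9), all partial sums of $X_i'$ are at most $\sqrt{8d}+8d/(3Z)\le\sqrt{8d}+1$.

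Now choose $V'$ within $\epsilon$ of $V$. By (13), projection does not increase the distance to $V$, so $\|V_i'-V\|_\infty\le\epsilon$ for all $i<k$. Replacing $V_i'$ by $V$ changes the sum by at most $K\cdot(2/\gamma)\cdot2\epsilon\le1$. For the point $x$ in (17), this gives

$$x^\top N\big(\psi(V)-\psi(V^\star)\big)\le\sqrt{8d}+2. \tag{20}$$

**Step 6: combining the bounds.** Insert (16), (17), (19) and (20) into (15), and use $\sqrt\iota\ge1.9$:

$$\big\|w_h^j-w_h[f]\big\|_\Sigma\le2\sqrt d+\sqrt{2d\iota}+1+2\big(4\sqrt{d\iota}+\sqrt{8d}+3\big)\le18\sqrt{d\iota}\le\beta.$$

So the fit is accurate, and by induction every fit is accurate. Including the event of Lemma 3, the exceptional events have total probability at most

$$(2H+6HK+2H+2H)\,e^{-\iota}\le\delta/2.\qquad∎$$

## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.

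Agarwal, A., Jin, Y., and Zhang, T. (2023). VO$Q$L: Towards optimal regret in model-free RL with nonlinear function approximation. *COLT*.

Ben-Eliezer, O., Jayaram, R., Woodruff, D. P., and Yogev, E. (2020). A framework for adversarially robust streaming algorithms. *PODS*.

Beygelzimer, A., Dasgupta, S., and Langford, J. (2009). Importance weighted active learning. *ICML*.

Cassel, C. M., Särndal, C. E., and Wretman, J. H. (1976). Some results on generalized difference estimation and generalized regression estimation for finite populations. *Biometrika*, 63.

Chen, Y., Chi, Y., Fan, J., Li, G., Wei, Y., and Yan, Y. (2026). Statistical foundations of reinforcement learning: A non-asymptotic perspective. arXiv:2610.41903.

Cohen, M. B., Musco, C., and Pachocki, J. (2016). Online row sampling. *APPROX*.

Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability*, 3.

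Gao, M., Xie, T., Du, S. S., and Yang, L. F. (2021). A provably efficient algorithm for linear Markov decision process with low switching cost. arXiv:2101.00494.

He, J., Zhao, H., Zhou, D., and Gu, Q. (2023). Nearly minimax optimal reinforcement learning for linear Markov decision processes. *ICML*.

Jin, C., Allen-Zhu, Z., Bubeck, S., and Jordan, M. I. (2018). Is Q-learning provably efficient? *NeurIPS*.

Jin, C., Yang, Z., Wang, Z., and Jordan, M. I. (2020). Provably efficient reinforcement learning with linear function approximation. *COLT*.

Kong, D., Salakhutdinov, R., Wang, R., and Yang, L. F. (2021). Online sub-sampling for reinforcement learning with general function approximation. arXiv:2106.07203.

Li, G., Shi, L., Chen, Y., and Chi, Y. (2021). Breaking the sample complexity barrier to regret-optimal model-free reinforcement learning. arXiv:2110.04645.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22.

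Schaul, T., Quan, J., Antonoglou, I., and Silver, D. (2016). Prioritized experience replay. *ICLR*.

Wang, T., Zhou, D., and Gu, Q. (2021). Provably efficient reinforcement learning with linear function approximation under adaptivity constraints. *NeurIPS*.

Yang, L. F. and Wang, M. (2019). Sample-optimal parametric Q-learning using linearly additive features. *ICML*.

Zanette, A. and Wainwright, M. J. (2022). Stabilizing Q-learning with linear architectures for provably efficient learning. *ICML*.

Zhang, H., Zheng, Z., and Xue, L. (2026). Understanding gap-dependent regret for optimism-based reinforcement learning with linear function approximation. arXiv:2602.20297.

Zhang, Z., Zhou, Y., and Ji, X. (2020). Almost optimal model-free reinforcement learning via reference-advantage decomposition. *NeurIPS*.

Zhou, D. and Gu, Q. (2022). Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. *NeurIPS*.

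Zhou, D., Gu, Q., and Szepesvári, C. (2021). Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. *COLT*.
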